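# Log-Cubed Minimax Regret for Power Allocation in Energy Harvesting Communications with Arbitrary Battery Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter with a finite battery and a known i.i.d. energy supply must choose its power over a fading channel of unknown distribution. Sakulkar and Krishnamachari bounded the regret of this problem by a constant that depends on the number of power levels, an optimality gap and the mixing time of the battery. We determine the best guarantee that depends on none of these. For real-valued powers and an initially full battery, the minimax regret over $T$ slots is $\Theta(\ln T+\min\{B_0,\ln T\}^3)$, where $B_0$ bounds the rate of a single slot. With gains bounded by one, a battery of size $Q$ therefore contributes up to $\ln^3Q$ to the regret. With no restriction on the battery or the gains, the minimax regret is $\Theta(\ln^3T)$. The upper bound is attained by adding a few fictitious observations of the best possible channel to the sample means. Without them, the regret can be linear in the battery size. If the harvests are independent with known but unequal distributions, every algorithm can be forced to incur $\Omega(\sqrt T)$ regret.

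## I. Introduction

An energy harvesting transmitter that misjudges its channel may empty its battery. It must then stay silent until the next recharge, whatever it learns in the meantime. The larger the battery and the rarer the recharges, the longer such a mistake lasts. This paper asks how the cost of learning the channel grows with the battery.

Sakulkar and Krishnamachari [1] formulated the learning problem as a Markov decision process (MDP) with a known harvest distribution and an unknown gain distribution. Their LPSM algorithm solves the MDP with sample means in place of the mean rates. They bound its regret by a quantity of order
$$(S+A)\Big(\frac{B_0}{\Delta_1}\Big)^2\frac{\mu_{\max}}{1-\gamma}.$$
Here $S$ and $A$ count the battery and power levels, $B_0$ bounds the rate of one slot, and $\mu_{\max}$ is the largest mean rate. The gap between the two best policies is $\Delta_1$, and $1/(1-\gamma)$ is a mixing time. The bound is constant in time, but it diverges as the power grid becomes finer or the recharges become rarer. We look for the best bound that survives both limits.

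### A. Contributions

We prove that the minimax regret, defined in Section III, satisfies
$$\mathfrak R^*(T,B_0)=\Theta\big(\ln T+\min\{B_0,\ln T\}^3\big)\tag{1}$$
whenever $T$ and $B_0$ exceed an absolute constant. The implied constants are absolute, and $B_0=\infty$ is allowed.

The lower bound uses rare recharges and a channel that is occasionally very good. The optimal opening power is then exponentially sensitive to the probability of the good state.

The upper bound holds for every i.i.d. harvest distribution and needs no ergodicity. Mixing is replaced by a pathwise property of the optimal policy: two batteries that differ by at most one slot's consumption continue to do so.

We also give two examples. Acting on plain sample means can cost $\Omega(e^{B_0})$, so the algorithm has to change as well as its analysis. Harvests that are not identically distributed can cost any algorithm $\Omega(\sqrt T)$, so (1) depends on the i.i.d. assumption of [1].

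### B. Organization

Section II reviews earlier work and Section III gives the model. Section IV presents the algorithm and its regret. Section V proves the lower bound and gives the examples, and Section VI concludes. Appendix A contains two moment bounds, and Appendix B analyzes the battery trajectories.

## II. Related Work

For known distributions, Ho and Zhang [2] derive structural properties of the optimal policy by dynamic programming. The concavity and monotonicity in our Lemma 1 are standard facts of this kind. Shaviv and Özgür [3] solve the case of Bernoulli recharges, which also underlies the maximin policy of Yang and Chen [4]. Our lower bound uses that recharge process and its renewal structure. Recent learning schemes built on these policies [5] are assessed by simulation.

For unknown distributions, the closest work is [1]. Yu and Neely [6] also do without the harvest distribution. In terms of regret, they obtain $O(\sqrt T)$ using a battery of order $\sqrt T$. For leaky storage with adversarial convex costs and retention time $\tau$, the minimax regret against a fixed policy class is $\Theta(\sqrt T\min\{T,\tau\}^{3/2})$ [7]. Bounds for general MDPs [8], [9] grow polynomially with the number of states and with the diameter or the bias span. These works assume less than we do, and none gives a polylogarithmic bound that is uniform in the battery.

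A term $\ln T$ is familiar for curved rewards, as in portfolio selection [10], online convex optimization [11] and resource allocation by re-solving [12]. What is new in (1), to our knowledge, is the exact dependence on the battery and the absolute constant in front of $\ln T$.

We borrow three standard devices. Fictitious observations go back to Laplace and to Krichevsky and Trofimov [13]. The decomposition of regret into Bellman gaps appears in [14]. The testing step of the lower bound is Le Cam's method [15].

## III. System Model

In slot $t=1,\dots,T$ the battery holds $s_t\in[0,Q]$, with $s_1=Q$. The agent chooses a power $a_t\in[0,s_t]$, and
$$r_t=\ln(1+a_tX_t),\qquad s_{t+1}=\min\{s_t-a_t+p_t,\,Q\}.$$
The gains $X_t\ge0$ and the harvests $p_t\ge0$ are independent i.i.d. sequences, observed at the end of each slot. As in [1], the gain can be recovered from the rate, since our algorithm always uses positive power.

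The agent knows $T$, $Q$, the harvest distribution and a number $B_0$ with $\ln(1+QX_t)\le B_0$. For $B_0=\infty$ we require only $\mathbb E\ln(1+X_t)<\infty$. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide absolute constants.

### A. Problem Formulation

Let $\mu(a)=\mathbb E\ln(1+aX)$. A genie that knows $\mu$ sets $V_{T+1}=0$ and solves
$$G_t(y)=\mathbb E\,V_{t+1}(\min\{y+p,Q\}),\qquad V_t(s)=\max_{0\le a\le s}\{\mu(a)+G_t(s-a)\}.\tag{2}$$
We define
$$\mathfrak R(T)=V_1(Q)-\mathbb E\sum_{t=1}^Tr_t,\qquad \mathfrak R^*(T,B_0)=\sup_{Q,\ \text{harvest law}}\ \inf_{\text{algorithm}}\ \sup_{\text{gain law}}\mathfrak R(T).$$
The benchmark in [1] is $T\rho^*$, where $\rho^*$ is the optimal long-run rate. No block of $T$ slots earns more than $V_1(Q)$ in expectation, so $T\rho^*\le V_1(Q)$ and our upper bound covers that benchmark too. The lower bounds concern $\mathfrak R(T)$, which is zero for the genie and so measures only the cost of learning.

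### B. Optimal Policy

Call $\mu$ *normalized* if $\mu(a)=\int\ln(1+ax)\,\nu(dx)$, where $\nu$ is a measure on $[0,1]$ of mass at most 2 that is not concentrated at 0. Put
$$c(a)=-\mu''(a)=\int\frac{x^2}{(1+ax)^2}\,\nu(dx),\qquad\sigma=\sqrt c .$$
The integrand shows that
$$\sigma\text{ is nonincreasing},\qquad a\sigma(a)\text{ and }(1+a)\sigma(a)\text{ are nondecreasing},\qquad(1+a)\sigma(a)\le\sqrt2.\tag{3}$$
Let $\beta_t(s)$ be the maximizer in (2), and let $D_t(s)=s-\beta_t(s)$. Derivatives of concave functions are taken from the right.

**Lemma 1.** *Let $\mu$ be normalized.*

1. *$V_t$ and $G_t$ are concave and nondecreasing. Both $\beta_t$ and $D_t$ are nondecreasing, and hence 1-Lipschitz.*
2. *$\beta_t\le\beta_{t+1}$.*
3. *If $\hat\mu$ is concave and nondecreasing with $|\hat\mu'-\mu'|\le K$, its value functions satisfy $|\hat V_t'-V_t'|\le K$.*

*Proof.* We use backward induction. If $V_{t+1}$ is concave and nondecreasing, so is $G_t$, and
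$$G_t'(y)=\mathbb E\big[V_{t+1}'(y+p)\,\mathbb I\{y+p<Q\}\big].$$
The maximization in (2) gives each further unit of energy to whichever of $\mu$ and $G_t$ has the larger slope. This proves part 1. It also shows, with $|\cdot|$ denoting length, that
$$|\{V_t'>\lambda\}|=\min\big\{Q,\ |\{\mu'>\lambda\}|+|\{G_t'>\lambda\}|\big\}.$$
Thus $V_t'$ is monotone in the pair $(\mu',G_t')$, and it shifts by $K$ when both shift by $K$. Part 3 follows. Starting from $G_{T-1}'\ge0=G_T'$, monotonicity also gives $G_t'\ge G_{t+1}'$ for all $t$, which implies part 2. ∎

Now fix an interval $I$ of slots and the battery level at its start. Consider any policy, with levels $s_t$ and powers $a_t$. We compare $a_t$ with two other powers:

- $\tilde a_t=\beta_t(s_t)$, the optimal power at the policy's own level;
- $a_t^*$, the power of the optimal policy run from the start of $I$ on the same harvests.

Define
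$$\mathrm{gap}_t=V_t(s_t)-\mu(a_t)-G_t(s_t-a_t),\qquad\Gamma=\mathbb E\sum_{t\in I}\mathrm{gap}_t .$$
By telescoping, $\Gamma$ is the loss from following the policy on $I$ and $\beta$ afterwards. The regret is the expected sum of these losses over a partition of the horizon. Finally, put
$$\mathrm{Br}(a,b)=\mu(b)+\mu'(b)(a-b)-\mu(a),\qquad d(a,b)=\sigma(\max\{a,b\})\,|a-b|.$$
Taylor's theorem gives $\mathrm{Br}\ge d^2/2$.

**Lemma 2.** *We have $\mathrm{gap}_t\ge\mathrm{Br}(a_t,\tilde a_t)$ and $\Gamma\ge\mathbb E\sum_{t\in I}\mathrm{Br}(a_t,a_t^*)$.*

*Proof.* Replace $\mu$ in (2) by its tangent at $\tilde a_t$. The objective stays concave and keeps its directional derivatives at $\tilde a_t$, so it is still maximized there. This is the first claim.

For the second, continue the policy by $\beta$ after $I$. The battery update is concave and monotone, so convex combinations of feasible causal power sequences are feasible. Optimality of $a^*$ therefore gives $\mathbb E\sum_t\mu'(a_t^*)(a_t-a_t^*)\le0$, where the sum runs up to $T$. Hence $\Gamma\ge\mathbb E\sum_t\mathrm{Br}(a_t,a_t^*)$, and all these terms are nonnegative. ∎

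## IV. Online Learning Algorithm

### A. Hedged-DPSM

Let $T\ge2$, $B_0\ge1$ and $L=\min\{B_0,\ln(1+T^2)\}$. The agent reserves $Q/T$ of its initial charge and spends $\underline a=Q/T^2$ of this reserve in every slot. With the rest it operates a *virtual system*, which has capacity $(1-1/T)Q$, harvests $(1-1/T)p_t$ and gains $X_t'=X_t/(1+\underline aX_t)$.

By induction, the real level is at least the virtual level plus the unspent reserve. Every virtual policy is therefore feasible. The real and virtual rates differ by a term that does not depend on the policy:
$$\ln(1+(a+\underline a)X)=\ln(1+\underline aX)+\ln(1+aX').$$
The genie's powers, multiplied by $1-1/T$, are feasible in the virtual system and lose at most $-T\ln(1-1/T)\le2$ in real reward. So the real regret exceeds the virtual regret by at most 2.

The virtual capacity times the virtual gain is at most $e^L-1$. We now work in the virtual system, drop the primes and choose the unit of energy so that
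$$Q=e^L-1,\qquad0\le X_t\le1,\qquad L\ge1.\tag{4}$$
We may assume that $X$ is not almost surely zero.

**Algorithm 1: Hedged-DPSM (dynamic program of sample means).**

1. Set $\kappa=\lceil16L\rceil$. Epoch $k=0,1,\dots$ has $2^k\kappa^2$ slots, and the last epoch is cut at $T$.
2. In epoch 0, use virtual power zero.
3. At the start of each later epoch, let $x_1,\dots,x_n$ be the gains of the preceding epoch. Call the new epoch *hedged* if $n\le e^{4L}$, and set
$$\hat\mu(a)=\frac1n\sum_{i=1}^n\ln(1+ax_i)+\frac\kappa n\ln(1+a)\,\mathbb I\{n\le e^{4L}\}.$$
4. Solve (2) for $\hat\mu$ over the whole remaining horizon, and follow the resulting policy during the epoch.

An epoch that uses $n$ samples has at most $2n$ slots, and $n\ge\kappa^2$. Its starting level is independent of these samples, because they have not yet influenced any decision.

### B. Regret Analysis of Hedged-DPSM

A deviation during an interval $I$ can change the powers in every later slot. To measure this effect, continue a given policy by $\beta$ after $I$, and define
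$$\Delta(g)=\mathbb E\sum_t\big[g(a_t)-g(a_t^*)\big],$$
where the sum runs from the start of $I$ up to $T$. The following bounds involve neither the remaining horizon nor the harvest distribution. They are proved in Appendix B.

**Lemma 3.** *Assume (4). Let $\mu$ be normalized and $|I|\le2n$. Let $g$ be concave, nondecreasing and Lipschitz, with $g(0)=0$. Put $h(b)=g(b)/b$ and $h(0)=g'(0)$.*

*(a) $\Delta(g)\le4n\,g(Q)$.*

*(b) If $h\le\zeta\sigma$, then $\Delta(g)\le O(\zeta)(\sqrt{n\Gamma}+L^2)$.*

*(c) Suppose that $h\le\zeta\sigma$ and that, for some $\eta\ge0$,*
$$h(b)\le\eta\,[\mu'(b)-\mu'(b')]+2\zeta\sigma(b')\qquad\text{whenever }2b\le b'\le Q.\tag{5}$$
*Then $-\Delta(g)\le O(\zeta)(\sqrt{n\Gamma}+L^2)+2\eta\Gamma$.*

For an epoch that uses $n$ samples, write
$$f(a)=\frac1n\sum_{i=1}^n\ln(1+ax_i)-\mu(a),\qquad\bar c(u)=c(u)+\frac1{n(1+u)^2}.$$
Every smooth $\varphi$ with $\varphi(0)=0$ satisfies
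$$\varphi(a)=a\varphi'(Q)-\int_0^Q\min\{a,u\}\,\varphi''(u)\,du.\tag{6}$$

**Theorem 1.** *Each hedged epoch contributes $O(L^2)$ to the regret.*

*Proof.* Fix the samples and the starting level.

*1) Interpolation.* For $0\le\theta\le1$, the function $\mu_\theta=(1-\theta)\mu+\theta\hat\mu$ is normalized. We mark its associated quantities by $\theta$. Let $\Gamma(\theta)$ be the loss of the algorithm's policy on this epoch when the rate function is $\mu_\theta$. Then $\Gamma(1)=0$, and we must bound $\Gamma(0)$.

The loss $\Gamma(\theta)$ is the best $\mu_\theta$-reward over all policies, minus the best over policies that agree with the algorithm during the epoch. Each term is a maximum of affine functions of $\theta$ with bounded slopes. Each is therefore Lipschitz, and almost everywhere its derivative is the slope of a maximizer. Hence
$$-\Gamma'(\theta)=\Delta_\theta(\hat\mu-\mu)\quad\text{for almost every }\theta.\tag{7}$$

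*2) Splitting the error.* Let $\hat c=-\hat\mu''$ and $k(u)=\kappa/(n(1+u)^2)$, so that $\hat c-c=k-f''$. Define
$$w_0=\min\{(\hat c-c)_+,k\},\qquad w_1=(\hat c-c-k)_+,\qquad w_2=(c-\hat c)_+,$$
$$\alpha_0=\frac{\kappa}{n(1+Q)},\qquad\alpha_1=(f'(Q))_+,\qquad\alpha_2=(-f'(Q))_+,$$
and let $g_i(a)=\alpha_ia+\int_0^Q\min\{a,u\}w_i(u)\,du$. By (6),
$$\hat\mu-\mu=g_0+g_1-g_2,\qquad g_0(Q)\le\kappa L/n.$$

We have $w_1,w_2\le|f''|$ and $c_\theta\ge\theta(1-\theta)\bar c$. By (3), $\min\{1,u/b\}\,\sigma_\theta(u)\le\sigma_\theta(b)$. It follows that $h_i(b)=g_i(b)/b$ satisfies $h_i\le\zeta_\theta\sigma_\theta$ for $i=1,2$, where
$$\zeta_\theta=\frac Z{\sqrt{\theta(1-\theta)}},\qquad Z=\frac{|f'(Q)|}{\sqrt{\bar c(Q)}}+\int_0^Q\frac{|f''(u)|}{\sqrt{\bar c(u)}}\,du .$$

We claim that $g_2$ satisfies (5) with
$$\eta_\theta=4\int_0^Q\frac{w_2(u)}{c_\theta(u)}\,\frac{du}{1+u}.$$
If $b'<1$, this follows from $\sigma_\theta(b)\le2\sigma_\theta(b')$. Suppose that $b'\ge1$. The term $\alpha_2$ and the range $u\ge b'/2$ together contribute at most $\zeta_\theta\sigma_\theta(b'/2)\le2\zeta_\theta\sigma_\theta(b')$ to $h_2(b)$. For $u<b'/2$, put $v=\max\{u,b\}\le b'/2$. By (3),
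$$\mu_\theta'(b)-\mu_\theta'(b')\ge(1+v)^2c_\theta(v)\int_v^{b'}\frac{dx}{(1+x)^2}\ge\frac{(1+v)c_\theta(v)}4\ge\frac{\min\{1,u/b\}(1+u)c_\theta(u)}4 .$$
Multiplying by $4w_2(u)/((1+u)c_\theta(u))$ and integrating proves the claim.

*3) Integration in $\theta$.* Apply parts (a), (b) and (c) of Lemma 3 to $g_0$, $g_1$ and $g_2$ respectively. By (7),
$$-\Gamma'\le4\kappa L+O(\zeta_\theta)(\sqrt{n\Gamma}+L^2)+2\eta_\theta\Gamma.$$
Put $Y=\sqrt{\Gamma+L^2}$. Since $L\le Y$ and $L\le\sqrt n$,
$$-Y'\le2\kappa+O(\zeta_\theta\sqrt n)+\eta_\theta Y,\qquad Y(1)=L.$$
Direct integration gives $\int_0^1\zeta_\theta\,d\theta=\pi Z$ and $\int_0^1\eta_\theta\,d\theta=4\Lambda$, where
$$\Lambda=\int_0^Q\ln\max\Big\{1,\frac{c(u)}{\hat c(u)}\Big\}\,\frac{du}{1+u}.$$
Grönwall's inequality now yields
$$\Gamma(0)\lesssim(L^2+nZ^2)\,e^{8\Lambda}.\tag{8}$$

*4) Averaging over the samples.* The measure $du/(1+u)$ on $[0,Q]$ has mass $L$. Lemma 4 and Minkowski's inequality therefore give $\|Z\|_4\lesssim L/\sqrt n$.

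For fixed $u$, the variables $U_i=((1+u)x_i/(1+ux_i))^2$ lie in $[0,1]$, and
$$\frac{c(u)}{\hat c(u)}=\frac{n\,\mathbb EU_1}{\kappa+\sum_iU_i}.$$
By Jensen's inequality, Lemma 5 and $\kappa\ge16L$,
$$\mathbb Ee^{16\Lambda}\le1+\sup_u\mathbb E\big[(c(u)/\hat c(u))^\kappa\big]\le2.$$
Applying the Cauchy–Schwarz inequality to (8) completes the proof. ∎

**Remark 1.** The factor $e^{8\Lambda}$ is the price of overspending after the channel has been underestimated. About $L$ fictitious observations keep its mean bounded. They cost $O(\kappa L)$ per epoch, which is the same order as the sampling term $nZ^2$.

**Theorem 2.** *The epochs with $n>e^{4L}$ together contribute $O(\ln T+L^3)$ to the regret.*

*Proof.* Here $\hat\mu-\mu=f$. Put $K=\sup|f'|+\sup|f''|$ and $N=nc(0)$. We have
$$K\le|f'(0)|+|f''(0)|+\int_0^Q(|f''|+|f'''|).$$
Lemma 4 thus gives $\|K\|_2\lesssim L\sqrt N/n$. The same bound holds for $\|K\|_4$ when $N\ge1$.

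Fix the samples and the starting level. On the epoch $I$, the algorithm is optimal for the rates $\hat\mu$ with terminal value $\hat V$. By Lemma 1, $\hat V-V$ varies by at most $QK$. Therefore
$$\Gamma\le\mathbb E\sum_{t\in I}[f(a_t)-f(a_t^*)]+QK.$$
Double this inequality and subtract the second bound of Lemma 2. This gives
$$\Gamma\le\mathbb E\sum_{t\in I}\Phi(a_t^*)+2QK,\qquad\Phi(a)=\sup_{0\le b\le Q}\Big\{2[f(b)-f(a)]-\tfrac12d(a,b)^2\Big\}.$$
The powers $a_t^*$ are independent of the samples. So the epoch contributes at most $2n\sup_a\mathbb E\Phi(a)+2Q\,\mathbb EK$. The second term is $O(e^{2L}/\sqrt n)$ and sums to $O(1)$ over these epochs. We bound the first term in three ranges of $N$, which doubles from one epoch to the next.

*1) $N\le e^{-4L}$.* From $\Phi\le2QK$ we get $n\,\mathbb E\Phi\lesssim e^{2L}\sqrt N$. These terms sum to $O(1)$.

*2) $e^{-4L}<N<e^{8L}$.* By (3), $|\min\{b,u\}-\min\{a,u\}|\le d(a,b)/\sigma(u)$. Hence (6) gives $|f(b)-f(a)|\le\zeta\,d(a,b)$ with
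$$\zeta=\frac{|f'(Q)|}{\sigma(Q)}+\int_0^Q\frac{|f''|}{\sigma}.$$
Thus $\Phi\le2\zeta^2$, and $n\,\mathbb E\Phi\lesssim L^2$ by Lemma 4. There are $O(L)$ such epochs.

*3) $N\ge e^{8L}$.* By (3), $|b-a|\le d(a,b)/\sigma(a)+(b-a)^2$. Taylor's theorem then gives
$$f(b)-f(a)\le\frac{|f'(a)|}{\sigma(a)}\,d(a,b)+K(b-a)^2.$$
If $8K\le c(Q)$, it follows that $\Phi(a)\le4f'(a)^2/c(a)$. Otherwise $\Phi\le2QK\le2QK^4(8/c(Q))^3$. Since $c(Q)\ge e^{-2L}N/n$, we obtain
$$n\,\mathbb E\Phi(a)\lesssim1+e^{7L}L^4/N\lesssim1.$$
There are $O(\ln T)$ such epochs. ∎

**Theorem 3.** *For every battery size, every harvest distribution and every gain distribution allowed by $B_0\in[1,\infty]$, Hedged-DPSM satisfies*
$$\mathfrak R(T)\lesssim\ln T+\min\{B_0,\ln T\}^3.$$

*Proof.* In epoch 0 each gap is at most $\mu(Q)\le L$, so this epoch costs $O(L^3)$. There are $O(L)$ hedged epochs. Add Theorems 1 and 2 and the cost of the reserve. ∎

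**Remark 2.** The algorithm solves $O(\ln T)$ dynamic programs, the same order as the number of linear programs solved by Epoch-LPSM [1]. The full initial battery is needed only for the reserve. Without the reserve, the proof gives $O(\ln T+B_0^3)$ from any initial level, provided that gains are also observed in silent slots.

## V. Lower Bounds

### A. Minimax Lower Bound

We make no attempt to optimize the constants.

**Theorem 4.** *Let $\min\{B_0,\ln T\}\ge756$. There are a battery size and a harvest distribution such that every algorithm, under some gain distribution allowed by $B_0$, has*
$$\mathfrak R(T)\gtrsim\ln T+\min\{B_0,\ln T\}^3.$$

*Proof.* Choose $\ell$ with $36\le\ell\le\min\{B_0,\ln T\}/21$, and set
$$\tau=e^{20\ell},\qquad\epsilon=e^{-11\ell},\qquad M=e^{5\ell},\qquad Q=\ell\tau.$$
The harvest equals $Q$ with probability $q=1-e^{-1/\tau}\ge1/(2\tau)$ and is zero otherwise. For $\theta\in[1,2]$, the gain equals 1 with probability $\theta\epsilon$, equals $2\epsilon$ with probability $1/2$, and is zero otherwise. These distributions are allowed, since $\ln(1+Q)\le21\ell\le B_0$. We have $\mu_\theta'=\epsilon m$, where
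$$m(a)=\frac\theta{1+a}+\frac1{1+2\epsilon a}.$$

A *cycle* begins in slot 1 and after every recharge. Consider a cycle that begins with at least $\tau$ slots left. A recharge erases the effect of all earlier decisions. The genie's powers $b_0\ge b_1\ge\cdots$ in this cycle therefore maximize $\sum_ke^{-k/\tau}\mu_\theta(b_k)$ subject to $\sum_kb_k=Q$. With $\lambda=m(b_0)\le3$, the optimality conditions are
$$m(b_k)\le\lambda e^{k/\tau},\qquad\text{with equality if }b_k>0.\tag{9}$$

*1) Size of the opening power.* Since $4\epsilon M^2\le1$,
$$m(a)\ge1+\frac1{2(1+a)}\qquad\text{whenever }1+a\le M.\tag{10}$$
Suppose that $1+b_0>M$, so that $\lambda\le e^{2/M}$. For $k\le\tau/2$ put $u_k=2/M+k/\tau\le1$. Then (9) gives $m(b_k)\le1+2u_k$. It follows that $1+b_k\ge1/(4u_k)$: this comes from (10) if $1+b_k\le M$, and is trivial otherwise. Summing over $k$,
$$Q+\tau\ge\frac\tau4\ln\frac M4=\frac\tau4(5\ell-\ln4),$$
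which contradicts $Q=\ell\tau$.

Hence $1+b_0\le M$, and $\lambda\ge1$ by (10). By (9), at most $2\tau$ of the powers are positive, so $b_0\ge\ell/2>1$.

*2) Sensitivity to $\theta$.* The objective is uniformly strongly concave on a fixed compact convex set, so the $b_k$ and $\lambda$ are Lipschitz in $\theta$. Let a dot denote $d/d\theta$ at a point where they are all differentiable. There $\dot b_k=0$ if $b_k=0$.

Put $v_k=-m'(b_k)$. Step 1 gives $1\le(1+b_k)^2v_k\le3$. Differentiating (9) and using $\sum_k\dot b_k=0$, we get
$$v_k\dot b_k=\frac1{1+b_k}-\dot\lambda e^{k/\tau},\qquad\dot\lambda=\frac{\sum_k1/((1+b_k)v_k)}{\sum_ke^{k/\tau}/v_k},\tag{11}$$
where $k$ ranges over the positive powers. The numerator is at least $Q/3$. For $k\ge1$, convexity of $m$ gives
$$\lambda q\,e^{k/\tau}=m(b_k)-m(b_{k-1})\le v_k(b_{k-1}-b_k).$$
So the denominator is at most $(1+b_0)^2+b_0/q\le3\tau(1+b_0)$. Therefore
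$$\dot\lambda\ge\frac\ell{9(1+b_0)}.$$

For $k\le e^{14\ell}$, condition (9) gives
$$\frac1{1+b_k}-\frac1{1+b_0}\le m(b_k)-m(b_0)\le\frac{6k}\tau\le\frac1M\le\frac1{1+b_0}.$$
Thus $1+b_k\ge(1+b_0)/2>1$, and (11) yields
$$\frac d{d\theta}\ln(1+b_k)\le-\frac{\ell/18-1}3\le-\frac\ell{108}.\tag{12}$$

*3) Testing.* Put $z_t=\ln\big((1+a_t)/(1+a_t^*)\big)$. Apply Lemma 2 to the whole horizon and keep only the contribution of the gain $X=1$. This gives
$$\mathfrak R_\theta(T)\ge\epsilon\sum_t\mathbb E_\theta[e^{z_t}-1-z_t]\ge\frac\epsilon3\sum_t\mathbb E_\theta\min\{z_t^2,1\}.\tag{13}$$

Condition on the harvests, whose distribution does not depend on $\theta$. Call slot $t$ *critical* if $e^{12\ell}\le t\le T-\tau$ and its cycle began at most $e^{14\ell}$ slots earlier. For such a slot, let $\delta=1/(4\sqrt{\epsilon t})\le e^{-\ell/2}$ and $\theta\in[1,3/2]$.

The $\chi^2$ divergence between the gain distributions at $\theta+\delta$ and $\theta$ is at most $2\epsilon\delta^2$. The observations before slot $t$ thus have Kullback–Leibler divergence at most $1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

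By (12), the two values of $\ln(1+a_t^*)$ differ by at least $\ell\delta/108$. So the probabilities of $|z_t|\ge\ell\delta/216$ under the two parameters add up to at least $3/4$. Since $\ell\delta\le1$, the two corresponding terms of (13) add up to $\gtrsim\epsilon\ell^2\delta^2\gtrsim\ell^2/t$. Integrating over $\theta$,
$$\int_1^2\mathfrak R_\theta(T)\,d\theta\gtrsim\ell^2\sum_t\frac{\Pr\{t\text{ is critical}\}}t.\tag{14}$$

*4) Choice of $\ell$.* Every slot in $[e^{12\ell},e^{14\ell}]$ is critical. With $\ell=\min\{B_0,\ln T\}/21$, the right side of (14) is therefore $\gtrsim\min\{B_0,\ln T\}^3$.

With $\ell=36$, every slot in $[e^{12\ell},T-\tau]$ is critical with probability at least $q$, which is now an absolute constant. The right side of (14) is then $\gtrsim\ln T$. The larger of the two bounds proves the theorem. ∎

Theorems 3 and 4 prove (1).

**Remark 3.** Suppose that powers must be multiples of a step $\xi$, that $X\le x_{\max}$, and that gains are observed in every slot. Rounding down loses at most $\xi x_{\max}$ per slot, so both theorems hold on the grid up to an additive $T\xi x_{\max}$. Thus (1) describes fine grids. It does not conflict with the constant regret of [1], where the grid and the gain distribution stay fixed as $T$ grows.

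### B. Sample Means without Hedging

The next example concerns the principle behind LPSM, which is to act optimally for the current sample means.

**Proposition 1.** *For all integers $T\ge Q\ge2$, there is a system with capacity $Q$ and gains in $[0,1]$ on which every algorithm that solves (2) with plain sample means in slot 2 has regret at least $Q/10-\ln(1+Q)$.*

*Proof.* Let the harvest equal $Q$ with probability $1/Q$ and zero otherwise. Let the gain equal 1 or $Q^{-2}$ with equal probability. By spending one unit per slot, a policy earns at least
$$\frac{\ln2}2\sum_{k<Q}(1-1/Q)^k\ge\frac Q5$$
in the first cycle in expectation. So does the genie.

Suppose that $X_1=Q^{-2}$. The estimated rate function then has slope at least $Q^{-2}/(1+1/Q)$ on $[0,Q]$. The estimated value of stored energy is at most $(1-1/Q)Q^{-2}$ per unit, which is smaller. The algorithm therefore empties the battery in slot 2, and its mean rates in the first cycle total at most $2\ln(1+Q)$.

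This event has probability $1/2$. On its complement, and in later cycles, the algorithm's expected total of mean rates is at most the genie's. ∎

Here $B_0=\ln(1+Q)$, and the mean time between recharges is $Q$. For $T=Q$, plain sample means have linear regret, while Hedged-DPSM has regret $O(\ln^3T)$. The example also holds with integer powers.

### C. Harvests That Are Not Identically Distributed

**Proposition 2.** *Let $T=100n^2+n$ for an integer $n\ge1$. There is a known sequence of independent harvests for which every algorithm has regret at least $n/26$ under one of two gain distributions on $[0,1]$.*

*Proof.* Let $Q=100n^2$ and $x_0=1/(200n)$. All harvests are zero except $p_n$, which equals 0 or $Q$ with equal probability. Under $P_0$ the gain is always $x_0$. Under $P_1$ it equals 1 with probability $1/(2n)$ and $x_0$ otherwise.

Let $y$ be the energy left after the transmission in slot $n$. By concavity, the regret is at least $\mathbb E[\max F-F(y)]$, where
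$$F(y)=n\,\mu\Big(\frac{Q-y}n\Big)+\frac Q2\,\mu\Big(\frac yQ\Big).$$
Under $P_0$ we have $F'\le-\frac23x_0+\frac12x_0$, so $y\ge Q/2$ loses at least $n/24$. Under $P_1$, any $y<Q/2$ loses at least
$$F(Q)-F(y)\ge25n\ln\tfrac43-\tfrac n2-\tfrac12\ln(1+100n)\ge n.$$

Let $\alpha=P_0\{y\ge Q/2\}$. Under $P_1$, the first $n$ gains all equal $x_0$ with probability at least $1/2$. The two regrets are therefore at least $\alpha n/24$ and $(1-\alpha)n/2$. One of these is at least $n/26$. ∎

In this example the optimal power at a given level can drop after slot $n$. The inequality $\beta_t\le\beta_{t+1}$ of Lemma 1 fails, and Lemma 3 depends on it.

## VI. Conclusion

We have determined, up to absolute constants, the worst-case cost of learning a fading distribution with a known i.i.d. energy supply and real-valued powers. The battery enters through the cube of the logarithm of the peak signal-to-noise ratio, and its effect saturates at $\ln^3T$. The mixing time does not enter, provided that the sample means are hedged. We have not addressed the sharp constants, the minimax rate on coarse power grids, or the multi-channel problem of [1].

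## Appendix A: Technical Lemmas

**Lemma 4.** *Under (4), for $j=1,2,3$,*
$$\|f^{(j)}(u)\|_2\lesssim(1+u)^{1-j}\sqrt{c(u)/n},\qquad\|f^{(j)}(u)\|_4\lesssim(1+u)^{1-j}\sqrt{\bar c(u)/n}.$$

*Proof.* Up to the factor $\pm(j-1)!$, the quantity $f^{(j)}(u)$ is the error of a sample mean of $W=(X/(1+uX))^j$. We have $0\le W\le R=(1+u)^{-j}$ and $\mathbb EW^2\le(1+u)^{2-2j}c(u)$. The error has second moment at most $\mathbb EW^2/n$. Its fourth moment is at most
$$\frac{3(\mathbb EW^2)^2}{n^2}+\frac{R^2\,\mathbb EW^2}{n^3}\le\frac3{n^2}\Big(\mathbb EW^2+\frac{R^2}n\Big)^2.\qquad∎$$

**Lemma 5.** *Let $U_1,\dots,U_n\in[0,1]$ be i.i.d. with mean $v>0$, and let $\kappa\ge1$ be an integer. Then $\mathbb E(\kappa+\sum_iU_i)^{-\kappa}\le(nv)^{-\kappa}$.*

*Proof.* For $x\ge0$ put $y=1-e^{-x}$. Convexity gives $\mathbb Ee^{-x\sum_iU_i}\le e^{-nvy}$. Also $xe^{-x}\le y$ and $dy=e^{-x}dx$. Therefore
$$(\kappa-1)!\;\mathbb E\Big(\kappa+\sum_iU_i\Big)^{-\kappa}\le\int_0^\infty x^{\kappa-1}e^{-\kappa x}e^{-nvy}\,dx\le\int_0^1y^{\kappa-1}e^{-nvy}\,dy\le\frac{(\kappa-1)!}{(nv)^\kappa}.\qquad∎$$

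## Appendix B: Analysis of Battery Trajectories

Let $g$ and $h$ be as in Lemma 3. The function $h$ is nonincreasing. We fix the entire harvest sequence and argue pathwise.

**Lemma 6.** *Suppose that two batteries hold $x\le x'$ in slot $t$, both before or both after transmission, and that they follow $\beta$ from then on. Their subsequent powers satisfy $b_j\le b_j'$ and*
$$\sum_j[g(b_j')-g(b_j)]\le g(x'-x)+\int_x^{x'}h(\beta_t(z))\,dz.$$
*If $D_t(x')\le x$, the integral can be omitted.*

*Proof.* The order of the powers follows from Lemma 1. Call the pair *close* in slot $t$ if $D_t(x')\le x$, that is, if $x'-x\le\beta_t(x')$. Closeness survives each step of the dynamics:

- Transmission preserves it, because $D_t$ is monotone.
- A harvest preserves it, because it neither increases $x'-x$ nor decreases $x'$.
- Passing to slot $t+1$ preserves it, because $\beta_t\le\beta_{t+1}$.

For a close pair, let $\delta_j$ be the difference of the levels at the start of slot $j$. Then $\delta_j\le b_j'$ and $b_j'-b_j\le\delta_j-\delta_{j+1}$. Concavity and monotonicity of $g$ give
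$$g(b_j')-g(b_j)\le g(\delta_j)-g(\delta_{j+1}).$$
These terms sum to at most $g(x'-x)$.

For a general pair, put $z_0=x'$ and $z_{i+1}=\max\{x,D_t(z_i)\}$. Consecutive points are close. A piece of full length $\beta_t(z_i)$ contributes at most
$$g(\beta_t(z_i))\le\int_{z_{i+1}}^{z_i}h(\beta_t(z))\,dz.$$
A shorter final piece contributes at most $g(x'-x)$.

If the $z_i$ never reach $x$, they converge to some $z_\infty$, and $\beta_t=0$ on $[0,z_\infty]$. The power differences of the pair $(x,z_i)$ sum to at most $z_i-x$, so this pair contributes at most $h(0)(z_i-x)$. That bound tends to the integral over $[x,z_\infty]$. ∎

*Proof of Lemma 3.* Put
$$\Sigma=\sum_{t\in I}\big[d(a_t,\tilde a_t)+d(a_t,a_t^*)\big].$$
Lemma 2 and the Cauchy–Schwarz inequality give $\mathbb E\Sigma\lesssim\sqrt{n\Gamma}$.

The slots inside $I$ contribute at most $2n\,g(Q)$ in absolute value. If $h\le\zeta\sigma$, they also contribute at most $\zeta\Sigma$, because $|g(a)-g(b)|\le h(\max\{a,b\})|a-b|$. In that case (3) gives $g(Q)\le\sqrt2\,\zeta$.

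For the slots after $I$ we introduce a *shadow battery* $z$. It starts at the common initial level and follows $\beta$, but we occasionally move its level during $I$. Let $W$ be the sum of $g(\text{power})$ that the shadow would produce after $I$ if it were never moved again. Initially $W$ is the sum for the powers $a_t^*$. Only a move changes $W$. We call the size of the change its *cost* and bound it by Lemma 6.

Small moves are postponed and recorded as a *debt* $r\ge0$. We will divide the slots of $I$ into at most $2L$ classes, and call a slot *final* if it is the last of its class. The debt of a class is cleared at the start of its final slot, and final slots create no debt. Hence $r=0$ at the end of $I$.

*1) Parts (a) and (b).* We move the shadow only upward and maintain $s\le z+r$, where $s$ is the level of the given policy. At the end of $I$ we then have $s\le z$. So the slots after $I$ contribute at most the total cost.

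The maps $D_t$ and the harvest maps are monotone and 1-Lipschitz. The invariant can therefore fail only in a slot with $e_t=\tilde a_t-a_t>0$. We can restore it in two ways.

- *Postpone.* Add $e_t$ to the debt.
- *Settle.* Let $z_t$ be the shadow's level before transmission, and raise it after transmission by $\min\{e_t,\beta_t(z_t)\}$. Either this adds all of $e_t$, or it returns the shadow to $z_t\ge s_t-r$. The new level is at most $z_t$, so the old and new levels are close and the cost is at most $g(e_t)$.

Settling in every slot proves (a).

For (b), let the class of slot $t$ be $\lfloor\ln(1+a_t^*)\rfloor$. By (3), $\sigma(a_t^*)$ varies by a factor of at most 3 within a class. We postpone if $t$ is not final and $\tilde a_t\le2a_t^*$, and we settle otherwise.

Settling in a final slot costs $O(\zeta)$. Settling when $\tilde a_t>2a_t^*$ costs at most
$$g(\tilde a_t)\le2\zeta\sigma(\tilde a_t)(\tilde a_t-a_t^*)\le2\zeta\big[d(a_t,\tilde a_t)+d(a_t,a_t^*)\big],$$
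because $\tilde a_t$ is the largest of the three powers.

To clear a class debt $R$ in its final slot $j$, raise the shadow by $R$, stopping at $Q$. The shadow never lies below the optimal trajectory, so this costs at most $g(Q)+\zeta\sigma(a_j^*)R$. Every postponed slot $t$ of the class satisfies
$$\sigma(a_j^*)\,e_t\le3\sigma(a_t^*)\,e_t\le6\,d(a_t,\tilde a_t).$$
The total cost is thus $O(\zeta)(\Sigma+L)$, which proves (b).

*2) Part (c).* We now move the shadow only downward, and only as far as needed to maintain $z\le s+r$. At the end of $I$ we have $z\le s$, so the slots after $I$ contribute at most the total cost to $-\Delta(g)$. Let the class of slot $t$ be $\lfloor\ln(1+\tilde a_t)\rfloor$.

In a slot with $e_t=a_t-\tilde a_t>0$, add $u_t$ to the debt. Here $u_t=0$ if $t$ is final, and $u_t=\min\{e_t,2\tilde a_t\}$ otherwise.

Clearing a class debt $R$ in its final slot $j$ moves the shadow by at most $R$, through levels above $s_j$. This costs at most $g(Q)+\zeta\sigma(\tilde a_j)R$. If $u_t>0$, then $u_ta_t/\tilde a_t=u_t+u_te_t/\tilde a_t\le3e_t$, and (3) gives $\sigma(\tilde a_t)u_t\le3\,d(a_t,\tilde a_t)$. All the clearing therefore costs $O(\zeta)(\Sigma+L)$.

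It remains to bound the move that follows transmission in a slot with $e_t>0$. Put $y=s_t-a_t$, and let $r$ be the debt before $u_t$ is added. The shadow holds at most $y+e_t+r$, and we lower it to $y+u_t+r$ if it lies above that level. Since $h\circ\beta_t$ is nonincreasing, the cost is at most
$$g(e_t-u_t)+\int_{u_t}^{e_t}h(\beta_t(y+w))\,dw.\tag{15}$$

The first term of (15) is $O(\zeta)$ in a final slot. In any other slot it vanishes unless $e_t>2\tilde a_t$. In that case $a_t\le\frac32e_t$, so the term is at most $g(a_t)\le\frac32\zeta\,d(a_t,\tilde a_t)$.

For the integral, write $b=\beta_t(y+w)$. Since $y+w\le s_t$, we have $b\le\tilde a_t$. We split the range of $w$ in two.

*Points with $w\le2b$.* These satisfy $w\le2\tilde a_t$, so they form a null set unless $t$ is final. In a final slot they contribute at most $\int_0^Qh(w/2)\,dw=O(\zeta L)$, by (3).

*Points with $w>2b$.* Put $b'=a_t-w/2$. Since $a_t=\tilde a_t+e_t\ge b+w$, we have $b'\ge2b$ and $b'\ge a_t/2$. Also $D_t(y+w)>y+w/2$, so optimality of $b$ at level $y+w$ and concavity of $G_t$ imply $\mu'(b)\le G_t'(y+w/2)$. By (5) and (3),
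$$h(b)\le\eta\big[G_t'(y+w/2)-\mu'(a_t-w/2)\big]+4\zeta\sigma(a_t).$$
On the other hand,
$$\mathrm{gap}_t=\int_0^{e_t}\big[G_t'(y+x)-\mu'(a_t-x)\big]\,dx.$$
This integrand is nonnegative, because it is the slope of a concave function that is maximized at $x=e_t$. These points therefore contribute at most $2\eta\,\mathrm{gap}_t+4\zeta\,d(a_t,\tilde a_t)$.

There are at most $2L$ final slots, so the total cost is at most
$$O(\zeta)(\Sigma+L^2)+2\eta\sum_{t\in I}\mathrm{gap}_t.$$
Taking expectations over the harvests proves (c). ∎
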